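# Lossless sample sketching for linear mixed models under the coalescent with recombination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sample sketching replaces the $n$ rows of a genotype matrix by $s$ random linear combinations. It has been used to accelerate linear mixed models (LMMs), but how much information it preserves was left open. We prove that a very small sample sketch can preserve the whole matrix. We assume complete, error-free sequence data from the neutral constant-size coalescent, with population-scaled mutation rate $\theta$ and recombination rate $O(\theta)$. Up to polylogarithmic factors, $1+n/\theta$ Gaussian rows suffice to recover every phased haplotype, and this number is optimal. For unphased genotypes, $\sqrt n+n/\theta$ rows suffice. With high probability, recovery is exact at all allele frequencies. It takes polynomial time and needs only logarithmically many bits per sketch entry. Thus, when $\theta\ge n$, polylogarithmically many rows determine $n$ haplotypes, and any LMM analysis can be reproduced from the sketch and the unsketched phenotypes and covariates.

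---

Linear mixed models account for relatedness and population structure in association studies, at a cost driven by the size of the genotype matrix. Burch et al. (2024) proposed MaSk-LMM, which shrinks this matrix by multiplying it on the left by a *sample sketch* and on the right by a *marker sketch*. They proved that a marker sketch of dimension linear in the sample size preserves hypothesis tests. Their experiments also used sample sketches with 5% to 30% as many rows as individuals, and they posed the theory of that step as an open problem.

Existing theory suggests that sample sketching must be costly. Regression on sketched rows loses efficiency (Dobriban and Liu 2019; Ahfock et al. 2021), and projection onto a sketch gives only a low-rank approximation (Dereziński et al. 2020). Exact recovery looks harder still, since an arbitrary binary column requires order $n/\log n$ measurements of logarithmic precision (Erdős and Rényi 1963). Lattice methods use fewer measurements but need very high precision (Gamarnik and Zadik 2018).

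The closest work is compressed genotyping, which recovers individual genotypes from overlapping DNA pools (Prabhu and Pe'er 2009; Erlich et al. 2010; Shental et al. 2010). It relies on sparsity, so its savings concern rare variants. He et al. (2011) combined pools with imputation to reach common variants, and evaluated the method empirically. We know of no earlier guarantee that all variants can be recovered from $n^{1-\Omega(1)}$ linear measurements per marker at logarithmic precision.

Here we give such a guarantee under the standard model of population genetics. Rare variants can be decoded directly, and linkage disequilibrium allows them to unlock progressively more common ones.

## Results

Our results are theoretical. We describe them informally here, state them precisely in Supplemental Section 1, and prove them in Supplemental Sections 2–4. Throughout, the data contain every segregating variant on a chromosome drawn from the coalescent with recombination (Methods). The expected number of markers is about $\theta\log n$, and the recombination rate is at most a constant times $\theta$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log(n+\theta)$.

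### Theoretical guarantees

The Gaussian sample sketch used by MaSk-LMM can be inverted exactly at the sizes in Table 1 (Theorem 1). The decoder needs the order of the markers, but no reference panel, genetic map, or genealogy. For haplotypes, no encoding of logarithmic precision improves the number of rows by more than a polylogarithmic factor (Theorem 2).

**Table 1.** Rows for exact recovery, with logarithmically many bits per entry

| Data | Number of rows | When $\theta\ge n$ |
|---|---|---|
| Arbitrary binary columns (classical) | $\Omega(n/\log n)$ | not applicable |
| Coalescent haplotypes | $\tilde\Theta(1+n/\theta)$ | polylogarithmic |
| Unphased coalescent genotypes | $\tilde O(\sqrt n+n/\theta)$ | $\tilde O(\sqrt n)$ |

The proof is an induction on the age of a mutation. Suppose that all mutations younger than $t$ have been decoded. At an undecoded marker, sort the individuals by their decoded alleles, nearest marker first. We prove that a mutation younger than $2t$ then forms only a few constant stretches, or *runs*. Its column is therefore sparse in a known wavelet basis and can be recovered by compressed sensing.

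The difficulty is that the run bound must hold at every marker, using only younger variants. Two individuals may match over a long window and still differ at the marker. We trace each such pair to a coincidence between the genealogies at two positions, and show that few lineages account for all of these coincidences.

### Consequences for association studies

If phenotypes and covariates are kept unsketched, every LMM estimate and test can be reproduced exactly from the sketch, with high probability (Corollary 3). No assumption on the trait is needed.

The sketching matrix need not be known. If every individual carries a private variant, a sketch of raw allele counts reveals both the sketching matrix and all genotypes, up to relabeling individuals (Theorem 4).

For phased data, the run bound also accelerates computation. After one preprocessing step, exact products with the genotype matrix take $\tilde O(n+\theta)$ operations (Theorem 5). Comparable savings are known when the genealogy is supplied as a tree sequence (Ralph et al. 2020). Our bound needs only the haplotypes.

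## Discussion

Under the coalescent, a sample sketch far smaller than the cohort loses no genotype information. Once the sketch has the size in Table 1, any loss of power comes from sketching the phenotypes and covariates or from the analysis applied afterward.

The result also bears on pooling and privacy. A random-sign sketch, together with allele frequencies, is equivalent to exact allele counts in random pools. Likewise, the raw association scores of $s$ independent, nonheritable Gaussian traits form a Gaussian sample sketch. Under the hypotheses of Theorem 4, with $\theta\ge\sqrt n$, scores for $\tilde O(\sqrt n)$ such traits reveal every participant's unphased genotypes and trait values. The classical reconstruction attack on an arbitrary database uses at least about $n$ queries (Dinur and Nissim 2003).

The results have several limitations:

- They concern the information in the sketch. They do not establish the accuracy of the MaSk-LMM test statistic, and our decoder is slower than reading the original matrix.
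- The decoder starts from rare variants. Arrays restricted to common variants are not covered, nor are genotyping errors, selection, or population structure.
- The logarithmic exponents are large and unoptimized. We report no experiments and do not claim practical sketch sizes.
- We have not proved that the $\sqrt n$ term for unphased data is necessary. Removing it remains open.

## Methods

### Mixed-model association

Let $\mathbf G\in\{0,\dots,p\}^{n\times m}$ hold derived-allele counts. For $p=1$ its rows are haplotypes, and for $p=2$ they are unphased genotypes. Phased diploid data fall under $p=1$, with two rows per individual. The LMM is

$$\mathbf y=\mathbf X\boldsymbol\beta+\mathbf Z\mathbf u+\mathbf e,$$

where $\mathbf X$ contains covariates, $\mathbf u$ and $\mathbf e$ are independent Gaussian effects, and $\mathbf Z$ is the standardized genotype matrix computed from $\mathbf G$.

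### Sample sketch and decoder

Let $\mathbf S\in\mathbb R^{s\times n}$ be independent of $\mathbf G$. Its entries are independent, and are either all $\mathcal N(0,1/s)$ or all uniform on $\pm s^{-1/2}$. We store a matrix $\mathbf Q$ whose columns satisfy

$$\|\mathbf q_j-\mathbf S\mathbf g_j\|_2\le\eta:=1/20. \tag{1}$$

The errors may be adversarial. In particular, entries may be rounded to multiples of $1/(10\sqrt s)$. Sketching the standardized matrix is equivalent if the column means and scales are also stored.

Given a set $\mathcal D$ of columns and a position $u$, the *right order* sorts the rows lexicographically by the columns of $\mathcal D$ strictly to the right of $u$, nearest first. The *left order* is defined symmetrically. The decoder breaks ties by row index. This ordering is that of the positional Burrows–Wheeler transform (Durbin 2014), here restricted to the columns already decoded.

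To define the Haar basis $\mathbf H$ of an order, recursively divide the ordered rows into nearly equal halves. For each interval that is divided, take a unit vector supported on it that is constant on each half and sums to zero. Together with the normalized constant vector, these form an orthonormal basis. A boundary between runs lies inside at most $\lceil\log_2n\rceil$ intervals. Hence a vector with $r$ runs has at most $r\lceil\log_2n\rceil$ nonzero coefficients.

**Algorithm 1: Decoding a sample sketch**

1. **Input:** $\mathbf S$, $\mathbf Q$, and a run limit $r$. Set $\mathcal D=\emptyset$.
2. Repeat $\lfloor\log_2n\rfloor+2$ times:
   - For each $j\notin\mathcal D$ and each of its two orders, minimize $\|\mathbf z\|_1$ subject to $\|\mathbf S\mathbf H\mathbf z-\mathbf q_j\|_2\le\eta$.
   - Round $\mathbf H\mathbf z$ to $\hat{\mathbf g}\in\{0,\dots,p\}^n$. Accept $\hat{\mathbf g}$ as column $j$ if it has at most $r$ runs in that order and $\|\mathbf S\hat{\mathbf g}-\mathbf q_j\|_2\le\eta$.
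   - At the end of the round, add the accepted columns to $\mathcal D$.
3. **Output:** the accepted columns.

### Genotype model

We use the coalescent with recombination and infinite-sites mutation (Kingman 1982; Hudson 1983; Griffiths and Marjoram 1997). The chromosome is the interval $[0,\theta]$. Start with $pn$ haplotypes, $p$ per row, and follow their lineages backward in time:

- Each pair of lineages merges at rate 1.
- Each lineage has crossovers at rate $\rho/2$, at uniform positions. At a crossover it splits into two lineages, one ancestral to each side.
- Each lineage mutates at rate $1/2$ per unit of chromosome length.

A mutation at position $u$ is carried by the haplotypes whose ancestry at $u$ passes through it. Its *age* is the time at which it occurs. The columns of $\mathbf G$ are the mutations carried by some but not all haplotypes, in order of position.

## Supplemental Section 1: Statements

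Fix $A>0$. Assume $n\ge2$, $\theta\ge1$, and $0\le\rho\le A\theta$. Put

$$N=n+\theta,\qquad R_1=1+n/\theta,\qquad R_2=\sqrt n+n/\theta.$$

Below, $c$ is an absolute constant, $C$ depends only on $A$, and $N\ge C$.

**Theorem 1 (exact recovery).** *Let $p\in\{1,2\}$ and $s\ge CR_p\log^cN$. There is a run limit $r$, depending only on $n,\theta,p,A$, for which the following holds. With probability at least $1-1/N$ over $\mathbf G$ and $\mathbf S$, Algorithm 1 returns $\mathbf G$ from every $\mathbf Q$ satisfying (1). It runs in polynomial time.*

**Theorem 2 (lower bound).** *Let $p=1$. Suppose that $\mathbf G$ is encoded in any way by $s$ entries of $b$ bits per column. The decoder may also know $\mathbf S$, the marker positions, and the allele frequencies. If*

$$s\le\frac{n-4}{80\,b\,\theta(1+\log n)},$$

*then it fails to recover $\mathbf G$ with probability at least $1/10$.*

**Corollary 3 (LMM inference).** *Under the hypotheses of Theorem 1, for every statistic of $(\mathbf G,\mathbf X,\mathbf y)$ there is a statistic of $(\mathbf S,\mathbf Q,\mathbf X,\mathbf y)$ that equals it with probability at least $1-1/N$, whatever the phenotype model.*

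**Theorem 4 (unknown sketching matrix).** *Sketch a fixed number $k$ of independent chromosomes, each as in Theorem 1, with the same $\mathbf S$. Suppose that the column errors are at most $\eta/(4n)$. A polynomial-time algorithm given only the sketches and $r$ recovers all genotypes up to a common permutation of the rows, and each column of $\mathbf S$ within $\eta/(4n)$. Its failure probability is at most $k/N+n(4n/\theta)^k$.*

This bound tends to zero as $n\to\infty$ if $\theta\ge n^{1+\delta}$ and $k>1/\delta$.

**Theorem 5 (fast products).** *Let $p=1$. With probability $1-O(1/\log N)$, the matrix $\mathbf G$ has a representation of size $C N\log^cN$, computable in polynomial time, from which $\mathbf G\mathbf v$ and $\mathbf G^\top\mathbf v$ can be evaluated exactly in $CN\log^cN$ operations.*

## Supplemental Section 2: Genealogical estimates

Let $L=\lceil100\log N\rceil$. We write $f\lesssim g$ if $f\le C'L^{c'}g$, with $c'$ absolute and $C'$ depending only on $A$. Only a bounded number of these estimates are ever multiplied together. We use the time scales

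$$\mathcal T=\{2^j/n:0\le j\le\lfloor\log_2n\rfloor\}.$$

**Lemma 6.** *Run Kingman's coalescent for time $t$ from $k\le2N$ lineages. Each of the following holds with probability at least $1-2Ne^{-L}$.*

1. *At most $8/t+L$ blocks remain.*
2. *Every block has at most $eL(1+kt)$ members.*
3. *Fix $q\in\{1,2\}$ and a family of $F$ patterns, each consisting of $q$ disjoint pairs of initial lineages. Call a pattern realized if each of its pairs has merged by time $t$. Then some set of $O(L+F(Lt)^q)$ initial lineages meets every realized pattern.*

*Proof.* (1) Let $j=\lceil8/t\rceil+L$. The time needed to fall below $j$ lineages is dominated by a sum of independent exponentials with rates $\binom i2$, $i\ge j$. We have $(1-x)^{-1}\le e^{2x}$ for $0\le x\le1/2$. So the moment generating function of this sum at $j(j-1)/4$ is at most $e^j$. The sum exceeds $t$ with probability at most $e^{j-tj(j-1)/4}\le e^{-j}$.

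(2) Any $L$ given lineages have a common ancestor by time $t$ with probability at most

$$\frac{t^{L-1}}{(L-1)!}\prod_{i=2}^L\binom i2=L!\,(t/2)^{L-1}.$$

The expected number of $L$-sets contained in a block is therefore at most $k(1+kt)^L$. A block of size $x\ge L$ contains at least $(x/L)^L$ such sets. Apply Markov's inequality with $x=eL(1+kt)$.

(3) Realizing $L$ given disjoint patterns requires at least $qL$ mergers among $2qL$ lineages, whose total merger rate is at most $2q^2L^2$. This has probability at most

$$\frac{(2q^2L^2t)^{qL}}{(qL)!}\le(4eLt)^{qL}.$$

There are at most $(eF/L)^L$ choices of $L$ patterns. If $z\ge L$ disjoint patterns are realized, then at least $(z/L)^L$ choices are realized. By Markov's inequality, this has probability at most $e^{-L}$ once $z\ge e^2F(4eLt)^q$. Take all lineages in a maximal disjoint family of realized patterns. ∎

Let $\Pi(v,t)$ be the partition of the haplotypes by their ancestor at position $v$ and time $t$. Two facts follow from the transition rates of the model.

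First, conditional on the entire history up to a fixed time, the subsequent genealogy at a fixed position is Kingman's coalescent.

Second, put a *mark* on the tree at $v$ whenever one of its lineages has a crossover or mutation anywhere on the chromosome. Given that tree, the marks form a Poisson process. Its intensity is at most $(1+A)/2$ per unit of branch length and chromosome length.

Let $W(v,t)$ be the set of positions within $4L/t$ of $v$. Suppose that the path joining two haplotypes in the tree at $v$ has no mark in $W(v,t)$. They then have the same alleles and the same coalescence time throughout $W(v,t)$. Cutting the subtree of a block of $\Pi(v,t)$ at its marks in $W(v,t)$ thus divides the block into sets that are identical on this window. We call these sets *clones*.

**Lemma 7 (one position).** *Fix $v$. With probability at least $1-N^{-50}$, the following hold for all $\sigma\le t$ in $\mathcal T$.*

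1. *The partition $\Pi(v,t)$ has $\lesssim1/t$ blocks. Each contains $\lesssim nt$ haplotypes and $\lesssim t/\sigma$ blocks of $\Pi(v,\sigma)$.*
2. *The subtree of each block of $\Pi(v,t)$ has $\lesssim1$ marks in $W(v,t)$. In particular, the block has $\lesssim1$ clones.*

*Proof.* Part 1 follows from Lemma 6(1) and from Lemma 6(2) started at times $0$ and $\sigma$. Summing over dyadic time intervals, the subtree of a block has length

$$\lesssim\frac1n\cdot nt+\sum_{\sigma\in\mathcal T,\ \sigma<t}\sigma\cdot\frac t\sigma\lesssim t.$$

Its number of marks in $W(v,t)$ is therefore conditionally Poisson with mean $\lambda\lesssim1$. It exceeds $e^2\lambda+L$ with probability at most $e^{-L}$. A union bound over blocks and scales completes the proof. ∎

For rows $i,i'$, let $T_v(i,i')$ be the first time at which their haplotypes have the same multiset of ancestors at $v$. For $p=1$ this is the ordinary coalescence time.

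**Lemma 8 (two positions).** *Fix $\sigma<\tau$ in $\mathcal T$ and positions with $|v-v'|\le4L/\tau$. With probability at least $1-N^{-40}$, there is a collection of $\lesssim1$ blocks of $\Pi(v',\sigma)$ with the following property. Whenever*

$$T_{v'}(i,i')\le\sigma<T_v(i,i')\le\tau, \tag{2}$$

*each of the two rows has a haplotype in the union of these blocks.*

*Proof.* Form a graph $\Gamma$ on the blocks of $\Pi(v,\sigma)$. Join two distinct blocks if they meet a common block of $\Pi(v',\sigma)$. This graph is determined by the history up to time $\sigma$.

A block of $\Pi(v',\sigma)$ whose subtree has $\kappa$ marks in $W(v',\tau)$ meets at most $\kappa+1$ vertices of $\Gamma$. It therefore contributes at most $\kappa(\kappa+1)/2$ edges. On the events of Lemma 7 at $v$ and $v'$, applied at scale $\tau$, every $\kappa$ is $\lesssim1$ and their sum is $\lesssim1/\tau$. Symmetrically, each vertex meets $\lesssim1$ blocks of $\Pi(v',\sigma)$. Thus $\Gamma$ has $\lesssim1/\tau$ edges and maximum degree $\lesssim1$.

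Consider two families of patterns:

- Single pairs of distinct vertices at distance at most two. There are $\lesssim1/\tau$ of these.
- Two pairs $\{B_1,B_4\},\{B_2,B_3\}$, where $B_1B_2$ and $B_3B_4$ are disjoint edges. There are $\lesssim1/\tau^2$ of these.

Condition on the history up to $\sigma$ and apply Lemma 6(3) to each family, using the genealogy at $v$ from $\sigma$ to $\tau$. Then intersect with the events above, which bound the sizes of the families. We obtain a set of $\lesssim1$ vertices that meets every realized pattern.

We claim that (2) yields a realized pattern among the blocks containing the haplotypes of $i$ and $i'$. For $p=1$, those two blocks are adjacent and merge by time $\tau$.

For $p=2$, write $i=\{a,a'\}$ and $i'=\{b,b'\}$, labeled so that $a,b$ share a block of $\Pi(v',\sigma)$ and so do $a',b'$. Let $[a]$ be the block of $a$ in $\Pi(v,\sigma)$. Write $\sim$ for sharing a block of $\Pi(v,\tau)$.

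If $a\sim b$, then $a'\sim b'$. Since $T_v(i,i')>\sigma$, either $[a]\ne[b]$ or $[a']\ne[b']$. This gives a realized edge.

If $a\not\sim b$, then $a\sim b'$ and $a'\sim b$, in two different blocks of $\Pi(v,\tau)$. Both $[a][b]$ and $[a'][b']$ are then edges. The equalities $[a]=[b']$ and $[a']=[b]$ cannot both hold, again because $T_v(i,i')>\sigma$. If exactly one holds, the other two vertices form a realized pair at distance at most two. If neither holds, the four vertices are distinct and form a realized pattern of the second family.

So some haplotype of $i$ or $i'$ lies in a selected vertex. Take all blocks of $\Pi(v',\sigma)$ that meet selected vertices. There are $\lesssim1$ of them, and both rows meet their union because $T_{v'}(i,i')\le\sigma$. ∎

## Supplemental Section 3: Young mutations order the carriers of older ones

The *count vector* of a set of haplotypes records how many of them belong to each row.

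**Proposition 9.** *Fix a position $u$ and a direction. Let $w$ be the distance from $u$ to the end of the chromosome in that direction, and put*

$$R(w)=n^{(p-1)/2}+\frac n{1+w}.$$

*With probability at least $1-N^{-30}$, the following holds for every $t\in\mathcal T$ and every set $\mathcal D$ of columns containing all those of age at most $t$ on that side of $u$. The count vector of each block of $\Pi(u,t)$ has $\lesssim R(w)$ runs in the order defined by $\mathcal D$, however ties are broken.*

*Proof.* Take the direction to be right. Let $\sigma_0$ be the smallest element of $\mathcal T$ with $2L/\sigma_0\le w$ and, if $p=2$, with $\sigma_0\ge n^{-1/2}$. If there is none, then $n\lesssim R(w)$ and the claim is trivial. Otherwise $n\sigma_0\lesssim R(w)$.

For $t<\sigma_0$, Lemma 7 gives $\lesssim R(w)$ haplotypes per block, which suffices. From now on, all scales lie in $\mathcal T\cap[\sigma_0,1]$.

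*Step 1: Matching alleles imply recent ancestry at a test position.* Let $I(\tau)=(u,u+2L/\tau]$. Independently of the data, choose a set $V(\tau)$ of $L$ uniform points in $I(\tau)$. With probability at least $1-N^{-50}$, for all scales and pairs of rows:

$$\begin{gathered}\text{if } i,i' \text{ agree at all mutations in } I(\tau) \text{ of age at most }\tau,\\ \text{then } T_v(i,i')\le\tau \text{ for some } v\in V(\tau).\end{gathered} \tag{3}$$

To prove this, condition on the genealogy. Before time $T_v(i,i')$, at least two lineages at $v$ have different numbers of descendants in the two rows. Mutations distinguishing the rows therefore have intensity at least 1.

If $T_v(i,i')>\tau$ on half of $I(\tau)$, the probability that no such mutation occurs is at most $e^{-L}$. Otherwise, the probability that all test positions have $T_v(i,i')>\tau$ is at most $2^{-L}$. A union bound gives (3).

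Apply Lemma 7 at $u$ and at all test positions. Apply Lemma 8 to every $(v,v')\in V(\tau)\times V(\tau/2)$ and every $\sigma<\tau$. These conclusions and (3) hold together with probability at least $1-N^{-30}$. None of them involves $\mathcal D$, and the rest of the proof is deterministic.

*Step 2: Few blocks cover all ambiguous rows.* Fix $t$, $\mathcal D$, and a block $B_0$ of $\Pi(u,t)$ with count vector $\mathbf x$. For $\sigma\le t$, a *$\sigma$-class* is a maximal set of rows that agree at all columns of $\mathcal D$ in $I(\sigma)$. Classes are intervals of the order, and they become finer as $\sigma$ decreases. Call a class *mixed* if $\mathbf x$ is not constant on it.

We construct a set $U_\sigma$ such that every row in a mixed $\sigma$-class has a haplotype in $U_\sigma$. It will be a union of $\lesssim1$ blocks of partitions $\Pi(v,\sigma)$, at test positions $v\in I(\sigma)$.

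Let $i,i'$ share a $\sigma$-class, with $x_i\ne x_{i'}$. By (3), for each scale $\tau\in[\sigma,t]$ there is $v_\tau\in V(\tau)$ with $T_{v_\tau}(i,i')\le\tau$. Let $\tau_*$ be the largest of these scales for which $T_{v_{\tau_*}}(i,i')\le\sigma$. It exists because $\sigma$ itself qualifies.

If $\tau_*<t$, then (2) holds with $\tau=2\tau_*$, $v=v_{2\tau_*}$, and $v'=v_{\tau_*}$. Both rows are covered by the blocks of Lemma 8. Include these blocks in $U_\sigma$ for each of the at most $L^3$ choices of $(\tau,v,v')$.

If $\tau_*=t$, put $v=v_t$. The haplotypes of the two rows can be matched within blocks of $\Pi(v,\sigma)$. Since $x_i\ne x_{i'}$, some matched pair has one haplotype inside $B_0$ and one outside. Let $B$ be the block of $\Pi(v,\sigma)$ containing that pair. Its subtree has a mark in $W(v,t)$, since otherwise the pair would also merge at $u$ by time $\sigma\le t$.

The block $B$ lies in a block of $\Pi(v,t)$ that meets $B_0$. There are $\lesssim1$ such larger blocks, because $B_0$ has $\lesssim1$ clones. Each has $\lesssim1$ marks in $W(v,t)$, and distinct blocks $B$ have disjoint subtrees. Hence there are $\lesssim1$ possibilities for $B$. Including them for every $v\in V(t)$ completes $U_\sigma$.

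*Step 3: Counting runs.* Partition the order into three kinds of intervals:

1. unmixed $t$-classes;
2. unmixed $(\sigma/2)$-classes inside mixed $\sigma$-classes, for $\sigma_0<\sigma\le t$;
3. single rows in mixed $\sigma_0$-classes.

The vector $\mathbf x$ is constant on each interval. Its number of runs is at most one plus twice the number of intervals on which it is nonzero.

Consider the second kind. For every $v\in I(\sigma)\cup\{u\}$ we have $I(\sigma/2)\subset W(v,\sigma)$. By Lemma 7, the haplotypes in $U_\sigma$ show $\lesssim1$ different allele strings on $I(\sigma/2)$, and the whole sample shows $\lesssim1/\sigma$. Rows with a haplotype in $U_\sigma$ therefore show

$$\lesssim\sigma^{-(p-1)}\le n^{(p-1)/2}$$

different strings. This bounds the number of intervals of the second kind at each of at most $L$ scales.

The same argument, with $B_0$ and $I(t)$, bounds the nonzero intervals of the first kind. The third kind contributes at most $|U_{\sigma_0}|\lesssim n\sigma_0$. The total is $\lesssim R(w)$. ∎

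Call a position *good* if Lemma 7(1) and Proposition 9, in both directions, hold there. Adding a mutation at $u$ does not change whether $u$ is good. Let $\ell(u)$ be the total length of the tree at $u$ below its root, so that $\mathbb E\,\ell(u)^2=O(\log^2N)$.

Given the genealogy, mutations form a Poisson process. By the Mecke formula (Last and Penrose 2017) and the Cauchy–Schwarz inequality, the expected number of columns at positions that are not good is

$$\frac12\int_0^\theta\mathbb E\big[\ell(u)\mathbf 1\{u\text{ is not good}\}\big]\,du=O(\theta N^{-15}\log N)\le N^{-10}. \tag{4}$$

## Supplemental Section 4: Proofs of the theorems

We use two published results. Let $\mathbf H$ be a fixed orthonormal basis, and let $c_0,C_0>0$ be suitable absolute constants.

**Random embeddings** (Baraniuk et al. 2008). For a fixed vector $\mathbf d$, the bounds

$$0.9\|\mathbf d\|_2^2\le\|\mathbf S\mathbf d\|_2^2\le1.1\|\mathbf d\|_2^2 \tag{5}$$

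hold with probability at least $1-2e^{-c_0s}$. If $s\ge C_0k\log(2n)$, they hold with that probability simultaneously for all vectors that are $2k$-sparse in $\mathbf H$.

**Stable recovery** (Candès 2008). Suppose that (5) holds for all such vectors, even with the weaker constants $0.8$ and $1.2$. If $\mathbf g_j$ is $k$-sparse in $\mathbf H$ and (1) holds, then the $\ell_1$ program in Algorithm 1 satisfies $\|\mathbf H\mathbf z-\mathbf g_j\|_2\le8.5\eta$.

### Proof of Theorem 1 and Corollary 3

We have $\mathbb E m=\theta\sum_{j<pn}1/j$. By (4) and Markov's inequality, with probability $1-O(N^{-2})$ all columns are at good positions and $m\le N^4$. Fix such a realization.

Define an ideal decoding sequence that does not involve $\mathbf S$. Set $\mathcal D_0=\emptyset$. Obtain $\mathcal D_{h+1}$ from $\mathcal D_h$ by adding every column that has at most $r$ runs in one of its two orders defined by $\mathcal D_h$. We show that some $r\lesssim R_p$ makes this sequence exhaust the columns.

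A mutation of age at most $1/n$ has $\lesssim1$ carriers, so it belongs to $\mathcal D_1$. Now suppose that $\mathcal D_h$ contains every column of age at most $t\in\mathcal T$.

If $2t\in\mathcal T$, the carriers of a mutation at $u$ with age in $(t,2t]$ are a union of $\lesssim1$ blocks of $\Pi(u,t)$. If $t=\max\mathcal T$, the same holds for every older mutation, because $\Pi(u,t)$ has $\lesssim1$ blocks.

In one of the two directions, $w\ge\theta/2$. The number of run boundaries is subadditive under sums of vectors, so Proposition 9 gives $\lesssim R_p$ runs. This bound is uniform in $h$ and does not accumulate between rounds. Choose $r$ to exceed it. All columns are then included within $|\mathcal T|+1$ rounds.

The ideal sequence uses at most $2mL$ pairs of a column and an order, all independent of $\mathbf S$. Put $k=r\lceil\log_2n\rceil$. For each pair, require (5) for:

- all $2k$-sparse vectors in the Haar basis of that order;
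- all differences $\mathbf g_j-\hat{\mathbf g}$, where $\hat{\mathbf g}\in\{0,\dots,p\}^n$ has at most $r$ runs in that order.

There are at most $(3n)^r$ such candidates $\hat{\mathbf g}$. If $s$ is at least a large constant times $r\log^2N$, a union bound shows that all requirements hold with probability at least $1-N^{-2}$.

On this event, Algorithm 1 follows the ideal sequence, by induction on the round. If $\mathbf g_j$ has at most $r$ runs, the recovery error is at most $8.5/20<1/2$. Rounding is then exact and the column is accepted. Conversely, an accepted candidate satisfies

$$\sqrt{0.9}\,\|\mathbf g_j-\hat{\mathbf g}\|_2\le\|\mathbf S(\mathbf g_j-\hat{\mathbf g})\|_2\le2\eta.$$

The two vectors are integral, so they are equal.

The algorithm performs $O(m\log n)$ sorts and convex optimizations, and the rounding margin permits approximate solutions. It therefore runs in polynomial time. Corollary 3 follows by evaluating the statistic on the decoded matrix. ∎

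### Proof of Theorem 2

Call a branch or column *balanced* if it has between $n/4$ and $3n/4$ descendants or carriers. Let $\ell_b(u)$ be the length of the balanced branches at $u$.

The root split of Kingman's tree is uniform on $\{1,\dots,n-1\}$, so it is balanced with probability at least $1/2$. Independently, the period with two lineages has an exponential duration of mean 1. By Jensen's inequality, the probability that there is no balanced column is

$$\mathbb E\exp\Big(-\frac12\int_0^\theta\ell_b(u)\,du\Big)\le\mathbb E e^{-\theta\ell_b(0)/2}\le\frac12+\frac1{2(1+\theta)}\le\frac34.$$

Also, $m\le20\theta(1+\log n)$ with probability at least $19/20$. So with probability at least $1/5$, this bound holds and a balanced column exists.

Condition on the marker positions, the unordered multiset of rows, and all auxiliary randomness. By exchangeability, $\mathbf G$ is uniform over its distinct row permutations. If there is a balanced column, there are at least $2^{n/4}$ of them. On the event above, there are at most $2^{sbm}\le2^{n/4-1}$ encodings. The conditional failure probability is therefore at least $1/2$. ∎

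### Proof of Theorem 4

The external branch of a haplotype ends at rate at most $2n$. By Jensen's inequality as above, that haplotype has no private mutation on a given chromosome with probability at most $2n/(2n+\theta/2)\le4n/\theta$. Thus, except with probability $n(4n/\theta)^k$, every standard basis vector occurs as a column.

Require (5) also for all columns of $\mathbf G$ and all differences of standard basis vectors. This adds $O(N^{-2})$ to the failure probability. A nonzero integer column that is not a basis vector has norm at least $\sqrt2$. The private variants are therefore exactly the columns with $\|\mathbf q_j\|_2\le1.2$. Two of them belong to the same row exactly when their sketches are within distance $1/2$.

Choose one representative for each row, and label the rows by the order of their first private variants. This labeling depends only on the genotypes. The representatives form a matrix $\hat{\mathbf S}$ whose columns are within $\eta/(4n)$ of the corresponding columns of $\mathbf S$. Hence

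$$\|\hat{\mathbf S}-\mathbf S\|_{\mathrm{op}}\le\frac1{80},\qquad\|\mathbf q_j-\hat{\mathbf S}\mathbf g_j\|_2\le\frac{\eta(1+2n)}{4n}\le\eta.$$

Every instance of (5) now holds for $\hat{\mathbf S}$ with constants $0.8$ and $1.2$. The proof of Theorem 1 applies to each chromosome with $\hat{\mathbf S}$ in place of $\mathbf S$. ∎

### Proof of Theorem 5

Let $\mathcal D$ contain all columns, and use left orders. Proposition 9 and the decomposition into blocks in the proof of Theorem 1 show that a column at a good position $u$ has $\lesssim1+n/(1+u)$ runs. Moreover,

$$\mathbb E\sum_{j=1}^m\Big(1+\frac n{1+u_j}\Big)\le(1+\log n)\big(\theta+n\log(1+\theta)\big)\lesssim N.$$

By (4) and Markov's inequality, the total number of runs is $\lesssim N$ with probability $1-O(1/\log N)$. Store the run lengths and values.

The left order at the next column is obtained by stably moving the zero runs of the current column before its one runs. Keep the rows in a balanced search tree that supports splitting, concatenation, range sums, and range additions in $O(\log n)$ operations each. Updating the order then costs $O(\log n)$ per run.

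To compute $\mathbf G^\top\mathbf v$, store $v_i$ at row $i$ and sum over the one runs of each column. To compute $\mathbf G\mathbf v$, add $v_j$ to the one runs of column $j$, and read the row totals at the end. Each product takes $\lesssim N$ operations. ∎
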